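\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\TGV}{TGV}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Rotation Part of Planar Transformations\\ under Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
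\maketitle

\begin{abstract}
In the registration of electron backscatter diffraction (EBSD) images, the pixel-values are reoriented by the rotation part of the transformation's Jacobian.
The resulting data term is not quasiconvex, and fine oscillations can remove a misorientation on most of the image domain.
We ask if they can reduce it everywhere at once.
For continuously differentiable transformations with positive Jacobian determinant, the answer is no:
the maximal misorientation is lower semi-continuous under weak* convergence in $\BV$, for all continuous images and all crystal symmetries.
The reason is a Jensen inequality on the Riemann surface of the logarithm.
More precisely, we show that the quasiconvex envelope of any continuous function of the mean stretch and the unwrapped rotation angle is its locally convex envelope on this surface.
The inequality does not follow from the weak continuity of minors and requires no distortion bound.
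It also yields lower semi-continuous integral data terms for $W^{1,1}$-homeomorphisms.
Examples show that the assumptions cannot be dropped.
\end{abstract}

\section{Introduction}
If the values of an image carry directional information, they have to be reoriented when the image is deformed.
A standard rule is the finite strain strategy of Alexander et al.~\cite{APBG01}, which applies the orthogonal factor in the polar decomposition $\nabla\varphi=R_\varphi V_\varphi$.
Gr\"af et al.~\cite{GNHSLB21} used it to register EBSD images
$I_1\in C(\overline\Omega,\SO(3)/\mathcal S)$ and $I_2\in C(\overline\Omega_1,\SO(3)/\mathcal S)$,
where $\Omega,\Omega_1\subset\R^2$ are bounded Lipschitz domains and $\mathcal S$ is a finite symmetry group.
Regarding $R_\varphi$ as a rotation about the normal of the image plane, their data term is the integral of the \emph{misorientation}
\[
 M_\varphi\coloneqq \mathrm d_{\SO(3)/\mathcal S}\bigl(R_\varphi I_1,\,I_2\circ\varphi\bigr).
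\]
Their regularizer combines the total generalized variation \cite{BKP10} with a determinant barrier,
\[
 \mathcal R(\varphi)\coloneqq\TGV_\alpha(\varphi-\Id)+\beta\int_\Omega f(\det\nabla\varphi)\dx x,
\]
where $f(t)=t+t^{-1}$ for $t>0$ and $f(t)=+\infty$ otherwise.
A bound on $\mathcal R$ gives only weak* compactness in $\BV$, and the data term is not quasiconvex.
For this reason, lower semi-continuity is a hypothesis in \cite[Thm.~3.1]{GNHSLB21}, while the unconditional results of that paper enforce strong convergence of the gradients by smoothing or by second order derivatives.

In this paper, we ask what is retained of the rotation part when the convergence is only weak.
In particular, can oscillations improve the match of two images at \emph{every} pixel?
We identify $\R^2$ with $\C$ and write $\varphi_z=\rho_\varphi e^{i\theta_\varphi}$.
Then $\rho_\varphi=\frac12\trace V_\varphi$ is the mean stretch and $\theta_\varphi$ is the angle of $R_\varphi$.
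For an injective map, this angle has a natural real-valued branch, so that $(\rho_\varphi,\theta_\varphi)$ lives on the Riemann surface $\LL$ of the logarithm.
Our answer has three parts:
\begin{itemize}
\item For every continuous $W\colon\LL\to\R$, the least mean value of $W(\rho_\varphi,\theta_\varphi)$ over periodic diffeomorphisms with a given mean gradient is the locally convex envelope of $W$, see Theorem~\ref{thm:envelope}.
This determines all integral inequalities that constrain the joint distribution of mean stretch and rotation.
\item Let $C^1$ maps $\varphi_n$ with $\det\nabla\varphi_n>0$ converge weakly* in $\BV$ to $\varphi$.
For a.e.\ $x$ with $\det\nabla\varphi(x)>0$, there are $x_n\to x$ with $\varphi_n(x_n)\to\varphi(x)$ and $R_{\varphi_n}(x_n)\to R_\varphi(x)$.
Hence, $\|M_\varphi\|_\infty$ is lower semi-continuous along such sequences, see Theorem~\ref{thm:sup}.
This is false for $\|M_\varphi\|_p$ with any $p<\infty$.
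\item If all orientations differ by rotations in the image plane, the integral data term becomes lower semi-continuous on $W^{1,1}$-homeomorphisms once the angle is unwrapped and weighted with $\rho_\varphi$, see Theorem~\ref{thm:weighted}.
\end{itemize}

A simple example shows where the difficulty lies.
Let $\mathcal S$ be trivial and let $I_1,I_2$ be constant images that differ by a half turn in the image plane.
A bound on $M_\varphi$ confines $\theta_\varphi$ to an arc around $\pi$.
If this arc is at most a half circle, then $\varphi_z$ is confined to a convex cone, and this constraint passes to weak limits.
For the arc $[\frac\pi4,\frac{7\pi}4]$, however, there is no such argument.
Indeed, alternating shears with $\varphi_z=1\pm i$ are admissible and converge to the identity, which is not.
Their rotation jumps across the forbidden arc, but one may try to connect the two values continuously within the admissible arc.
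We prove that this cannot be done with a positive Jacobian determinant.

Concerning earlier work, supremal functionals were studied by Barron et al.~\cite{BJW01}.
Their sufficient conditions apply to Lipschitz sequences and are therefore violated in the above example.
In the plane, quasiconvexity in the sense of Morrey \cite{Mo52} has recently been established for several non-polyconvex integrands, see \cite{AFGKK23,BP26,Gu26}.
These are isotropic and do not see the rotation.
The real-valued branch of $\arg\varphi_z$ was investigated by Astala et al.~\cite{AIPS15}, who proved sharp inequalities for Burkholder functionals with complex exponents, see also \cite[Thm.~2.12]{AFGKK24}.
Those results concern particular integrands and quasiconformal maps.

Our main tool is a heat flow for torus diffeomorphisms due to Andrews and Carapetis \cite{AC16}.
We show that it decreases $\int\rho_\varphi s(\theta_\varphi)\dx x$ whenever $s''+s\ge0$.
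This was suggested by the area-preserving case, where $\theta_\varphi$ is essentially the Lagrangian angle of the graph.
There, the same monotonicity follows from the standard evolution equations of the mean curvature flow, whose long-time behavior was determined by Wang \cite{Wa01}.
The mean value property of the angle for smooth periodic maps is implicit in these two works.
To our knowledge, the envelope formula and both semi-continuity theorems are new.

The remaining text is structured as follows.
Section~\ref{sec:pre} introduces the unwrapped angle and locally convex functions.
In Section~\ref{sec:periodic}, we prove the envelope formula for periodic transformations.
Then, in Section~\ref{sec:lsc}, we localize it and derive the results on data terms.
Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusions} some open questions.
Two proofs are deferred to the appendix.

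\section{Preliminaries}\label{sec:pre}
For functions of bounded variation we refer to \cite{AFP00}.
Weak* convergence in $\BV$ means $L^1$-convergence with bounded total variations, and $\nabla\varphi$ denotes the density of the absolutely continuous part of $D\varphi$.
We write $B_r$ for the open disk of radius $r$ around $0$ and $\Arg$ for the principal argument.

Every $F\in\R^{2\times2}$ acts on $\C$ as $Fb=F_+b+F_-\bar b$, and $\det F=|F_+|^2-|F_-|^2$.
For $F=\nabla\varphi$, we have $F_+=\varphi_z=\frac12(\partial_1\varphi-i\partial_2\varphi)$ and $F_-=\varphi_{\bar z}$.
If $\det F>0$ and $F=RV$ is the polar decomposition, then $F_+=\rho_Fe^{i\theta_F}$, where $\rho_F=\frac12\trace V$ and $R$ is the multiplication by $e^{i\theta_F}$.
A \emph{marked matrix} is such an $F$ together with a choice of $\theta_F\in\R$.
The markings correspond bijectively to the continuous arguments of $b\mapsto Fb/b$ via
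\[
 \tau_F(b)\coloneqq\theta_F+\Arg(Vb/b),\qquad b\ne0 .
\]

Following \cite{AIPS15}, we mark gradients by means of secants.
Let $O\subset\R^2$ be a simply connected domain.
By an \emph{embedding} we mean a continuous, injective and orientation preserving map $\varphi\colon O\to\R^2$.
The fundamental group of $\{(x,y)\in O^2:x\ne y\}$ is generated by a loop in which $y$ encircles $x$ once.
Along this loop, the quotient $(\varphi(y)-\varphi(x))/(y-x)$ has winding number zero.
Hence, it has a continuous argument $\Theta_\varphi(x,y)$, which is unique up to a constant in $2\pi\Z$.
Fix such a branch.
If $\varphi$ is differentiable at $x$ with $\det\nabla\varphi(x)>0$, then
\[
 \lim_{r\searrow0}\Theta_\varphi(x,x+rb)=\tau_{\nabla\varphi(x)}(b),\qquad b\neq0,
\]
for exactly one marking of $\nabla\varphi(x)$.
This defines the \emph{unwrapped angle} $\theta_\varphi(x)$.
It is continuous if $\varphi$ is $C^1$ with $\det\nabla\varphi>0$.

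By $\mathcal A(O)$ we denote the set of embeddings in $W^{1,1}(O,\R^2)$ with $\det\nabla\varphi>0$ a.e., each equipped with a branch $\Theta_\varphi$.
These maps are differentiable a.e.\ by the Gehring--Lehto theorem \cite{GL59}, so that $\theta_\varphi$ is defined a.e.
A marked matrix is regarded as an embedding with $\Theta_F(x,y)=\tau_F(y-x)$.
We say that embeddings $\varphi_n$ \emph{converge with branches} to an embedding $\varphi$ if $\varphi_n\to\varphi$ uniformly and $\Theta_{\varphi_n}\to\Theta_\varphi$ pointwise.
By connectedness, it suffices to check the second condition for one pair $(x,y)$.
In particular, it can always be achieved by adding constants in $2\pi\Z$.

Let $\LL\coloneqq\{(\rho,\theta):\rho>0,\ \theta\in\R\}$.
The map $(\rho,\theta)\mapsto\rho e^{i\theta}$ identifies each set $H_a\coloneqq\{|\theta-a|<\frac\pi2\}$ with a half-plane.
We call $W\colon\LL\to\R$ \emph{locally convex} if it is convex on every $H_a$, and we abbreviate $W[F]\coloneqq W(\rho_F,\theta_F)$ and $W[\varphi]\coloneqq W(\rho_\varphi,\theta_\varphi)$.
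For continuous $s\colon\R\to\R$, the function $\rho s(\theta)$ is locally convex if and only if $s''+s\ge0$ in the sense of distributions.
This includes all convex $s\ge0$ as well as
\begin{equation}\label{eq:bump}
 P_a(\rho,\theta)\coloneqq
 \begin{cases}\rho\cos(\theta-a),&|\theta-a|<\frac\pi2,\\0,&\text{else}.\end{cases}
\end{equation}
Note that a function $\LL\to[-\infty,\infty)$ that is convex on every $H_a$ is either finite or identically $-\infty$, since this is true on each of these overlapping open convex sets.
The following lemma reduces general locally convex functions to homogeneous ones.

\begin{lemma}\label{lem:minorant}
Let $W$ be locally convex and $\zeta_0\in\LL$.
Then there are $c\in\R$ and a continuous $s$ with $s''+s\ge0$ such that $W(\rho,\theta)\ge c+\rho s(\theta)$ on $\LL$, with equality at $\zeta_0$.
\end{lemma}

\begin{proof}
Take a half-plane $H_a\ni\zeta_0$ and a supporting affine function $c+\ell$ of $W|_{H_a}$ at $\zeta_0$, where $\ell$ is linear.
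Set $s(\theta)\coloneqq\inf_{\rho>0}(W(\rho,\theta)-c)/\rho$.
On every half-plane, $\rho s(\theta)=\inf_{t>0}t\,(W(\zeta/t)-c)$ with $\zeta=\rho e^{i\theta}$ is the partial infimum of a jointly convex function and hence convex.
On $H_a$, it lies between $\ell$ and $W-c$.
Thus, it is finite on $\LL$ and equals $W-c$ at $\zeta_0$.
\end{proof}

\section{Periodic Transformations}\label{sec:periodic}
A \emph{periodic transformation with mean gradient $F$} is a map $\varphi\in C^1(\R^2,\R^2)$ with $\det\nabla\varphi>0$ for which $\varphi(x)-Fx$ is $\Z^2$-periodic.
With $\T\coloneqq\R^2/\Z^2$, we have $\det F=\int_\T\det\nabla\varphi\dx x>0$.
Hence, $\varphi$ is proper and therefore a bi-Lipschitz diffeomorphism of $\R^2$.
We always mark $F$ and choose the branch for which
\begin{equation}\label{eq:normal}
 \Theta_\varphi(x,y)-\tau_F(y-x)\to0\qquad\text{as }|x-y|\to\infty .
\end{equation}
Then $\theta_\varphi$ is periodic.
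Comparing secants, we see that it depends continuously on $\nabla\varphi$ w.r.t.\ uniform convergence.
Further, the sets $\{|x-y|\ge d\}$ are connected.
Thus, periodic transformations that converge uniformly to $F$ also converge with branches.

\subsection{Monotonicity along a Heat Flow}
The next theorem is contained in \cite[Thm.~1]{AC16}.
For completeness, we give a short proof in Appendix~\ref{app:A}.

\begin{theorem}[Andrews and Carapetis]\label{thm:flow}
Let $\varphi^0$ be a smooth periodic transformation with mean gradient $F$.
Then the equation
\begin{equation}\label{eq:flow}
 \partial_t\varphi=\rho_\varphi^{-2}\varphi_{z\bar z}
\end{equation}
has a smooth solution $(\varphi^t)_{t\ge0}$ starting in $\varphi^0$.
It consists of periodic transformations with mean gradient $F$, and $\nabla\varphi^t\to F$ uniformly as $t\to\infty$.
\end{theorem}

This flow has the following family of Lyapunov functionals.

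\begin{lemma}\label{lem:dissipation}
For every smooth $s\colon\R\to\R$, the solution in Theorem~\ref{thm:flow} satisfies
\[
 \frac{\mathrm d}{\mathrm dt}\int_\T\rho\,s(\theta)\dx x=-\int_\T(s''+s)(\theta)\,\frac{|\nabla\theta|^2}{4\rho}\dx x ,
\]
where $\rho=\rho_{\varphi^t}$ and $\theta=\theta_{\varphi^t}$.
\end{lemma}

\begin{proof}
Set $k(\theta)\coloneqq(s(\theta)-is'(\theta))e^{-i\theta}$, so that $k'=-i(s''+s)e^{-i\theta}$.
From $\varphi_z=\rho e^{i\theta}$ and \eqref{eq:flow}, we get
\[
 \partial_t\bigl(\rho s(\theta)\bigr)=\Re\bigl(k(\theta)\,\partial_z\partial_t\varphi\bigr),\qquad
 \partial_t\varphi=\rho^{-2}e^{i\theta}(\rho_{\bar z}+i\rho\theta_{\bar z}).
\]
Since $\theta$ is periodic, integration by parts gives
\[
 \frac{\mathrm d}{\mathrm dt}\int_\T\rho\,s(\theta)\dx x
 =-\int_\T(s''+s)(\theta)\Bigl(\frac{|\theta_z|^2}{\rho}+\frac{\Im(\theta_z\rho_{\bar z})}{\rho^2}\Bigr)\dx x .
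\]
Let $S$ be a primitive of $s''+s$.
Then $4(s''+s)(\theta)\rho^{-2}\Im(\theta_z\rho_{\bar z})$ is the Jacobian determinant of the periodic map $(S(\theta),-1/\rho)$, and its integral vanishes.
\end{proof}

\subsection{Envelope Formula}
For continuous $W\colon\LL\to\R$, let $W^{\mathrm c}$ be the supremum of all locally convex functions below $W$, with $W^{\mathrm c}\equiv-\infty$ if there is none.
Now, we can state our first main result.

\begin{theorem}\label{thm:envelope}
For every continuous $W\colon\LL\to\R$ and every marked matrix $F$, it holds
\begin{equation}\label{eq:envelope}
 \inf_\varphi\int_\T W[\varphi]\dx x=W^{\mathrm c}[F],
\end{equation}
where $\varphi$ runs through the periodic transformations with mean gradient $F$.
In particular, the inequality
\begin{equation}\label{eq:jensen}
 W(\rho_F,\theta_F)\le\int_\T W(\rho_\varphi,\theta_\varphi)\dx x
\end{equation}
holds for all $F$ and $\varphi$ if and only if $W$ is locally convex.
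\end{theorem}

\begin{proof}
Denote the infimum by $W^{\mathrm q}(F)$.
By mollification, it does not change if we admit only smooth $\varphi$.

\emph{Lower bound.}
We have to show \eqref{eq:jensen} for locally convex $W$.
By Lemma~\ref{lem:minorant}, we may assume $W=\rho s(\theta)$ with $s''+s\ge0$, and after mollifying $s$ also that $s$ is smooth.
Start the flow in $\varphi$.
By Lemma~\ref{lem:dissipation}, the integral $\int_\T W[\varphi^t]\dx x$ is nonincreasing.
By Theorem~\ref{thm:flow} and the continuous dependence of the angle, it converges to $W[F]$.

\emph{Lamination.}
Let $A=b\otimes\nu$ satisfy $\det(F+tA)>0$ for $|t|\le1$, and mark these matrices continuously in $t$.
We claim that
\begin{equation}\label{eq:rankone}
 W^{\mathrm q}(F)\le\tfrac12\bigl(W^{\mathrm q}(F+A)+W^{\mathrm q}(F-A)\bigr).
\end{equation}
The usual cut-off could violate the determinant constraint, so we cut off along an isotopy.
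Let $G+v$ be a smooth periodic transformation with marked mean gradient $G$.
Following the flow for a long time and then interpolating linearly, we obtain a smooth path $(v_\lambda)_{\lambda\in[0,1]}$ of periodic maps with $v_0=0$, $v_1=v$ and $\det(G+\nabla v_\lambda)>0$.
For a bounded open set $U$ and $\chi\in C_c^\infty(U,[0,1])$, consider
\begin{equation}\label{eq:cutoff}
 x\mapsto Gx+\eps\,v_{\chi(x)}(x/\eps).
\end{equation}
Its gradient is $G+(\nabla v_{\chi(x)})(x/\eps)+O(\eps)$ and has positive determinant for small $\eps$.
The continuous angle that equals $\theta_G$ outside the support of $\chi$ is $\theta_{G+v_{\chi(x)}}(x/\eps)+O(\eps)$.
Letting first $\eps\to0$ and then $|U\setminus\{\chi=1\}|\to0$, the mean value of $W$ over $U$ tends to $\int_\T W[G+v]\dx x$.

Now use \eqref{eq:cutoff} with $G=F$, $U=(0,1)^2$ and $v_\lambda(x)=\lambda g(x\cdot\nu)b$.
Here $g$ is smooth and periodic, $|g'|\le1$, and $g'=\pm1$ on almost half of the period each.
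Continuing the displacement periodically, we obtain a periodic transformation whose marked gradient equals $F\pm A$ on open sets $U_\pm\subset(0,1)^2$ of measure close to $\frac12$.
Note that its angle near the grid lines is indeed $\theta_F$, as the secants along these lines show.
Adding displacements as in \eqref{eq:cutoff} with $G=F\pm A$ and $U=U_\pm$ proves \eqref{eq:rankone}.

\emph{Upper bound.}
As in the lamination formula of Kohn and Strang \cite{KS86}, set $W_0\coloneqq W$ and
\[
 W_{k+1}(\zeta)\coloneqq\inf_{|\xi|<\rho/2}\tfrac12\bigl(W_k(\zeta+\xi)+W_k(\zeta-\xi)\bigr),\qquad\zeta=(\rho,\theta),
\]
where $\zeta\pm\xi$ is taken in $H_\theta$.
These functions are upper semi-continuous and decrease to a function $W_\infty$ that is upper semi-continuous and locally midpoint convex.
Hence, $W_\infty$ is convex on every half-plane, and $W_\infty\le W^{\mathrm c}$.
It remains to show $W^{\mathrm q}(F)\le W_k[F]$ for all $F$ and $k$, which is clear for $k=0$.
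Given $F$ and $|\xi|<\rho_F/2$, write $F_-=me^{i\psi}$ with $0\le m<\rho_F$, and define $A$ by $A_+\coloneqq\xi$ and $A_-\coloneqq\xi e^{i(\psi-\theta_F)}$.
Then $\det A=0$ and
\[
 \det(F+tA)=(\rho_F-m)\bigl(\rho_F+m+2t\Re(e^{-i\theta_F}\xi)\bigr)>0,\qquad|t|\le1 .
\]
Thus, \eqref{eq:rankone} provides the induction step.
\end{proof}

\begin{remark}
For the function $P_a$ in \eqref{eq:bump} with $|\theta_F-a|<\frac\pi2$, inequality \eqref{eq:jensen} reads
\[
 \int_{\{|\theta_\varphi-a|<\pi/2\}}\Re(e^{-ia}\varphi_z)\dx x\ge\int_\T\Re(e^{-ia}\varphi_z)\dx x .
\]
Although the integrand is positive on infinitely many sheets of $\LL$, the one containing $F$ suffices.
Since $P_0(1,0)=1$ and $P_0(1,2\pi)=0$, no affine function of the minors supports $P_0$ at the identity.
Hence, the inequality is not a consequence of polyconvexity.
\end{remark}

In particular, the angle has a mean value property.

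\begin{corollary}\label{cor:mean}
Every periodic transformation with mean gradient $F$ satisfies either $\theta_\varphi\equiv\theta_F$ or $\min\theta_\varphi<\theta_F<\max\theta_\varphi$.
\end{corollary}

\begin{proof}
Using $P_a$ with $a=\theta_F\pm(\frac\pi2-\delta)$ and $\delta\searrow0$, we get $\min\theta_\varphi\le\theta_F\le\max\theta_\varphi$.
Assume that $\max\theta_\varphi=\theta_F$ and $K\coloneqq\{\theta_\varphi=\theta_F\}\ne\T$.
Choose a smooth $g\colon\T\to\R$ with mean zero and $g<0$ on $K$, and a smooth periodic $v$ with $v_z=ie^{i\theta_F}g$.
Since $\Im(v_z/\varphi_z)<0$ near $K$, we have
$\theta_{\varphi+tv}=\theta_\varphi+\Arg(1+tv_z/\varphi_z)<\theta_F$ on $\T$ for small $t>0$.
This contradicts the first step.
The minimum is treated in the same way.
\end{proof}

\section{Lower Semi-Continuity of Data Terms}\label{sec:lsc}
To apply Theorem~\ref{thm:envelope} to image registration, we first remove the periodicity assumption.
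Afterwards, we treat the maximal misorientation and a weighted integral of the misorientation.

\subsection{Localization}
The following lemma changes the boundary values of an embedding at negligible cost.
Its proof in Appendix~\ref{app:B} uses a conformal map of the exterior, in the spirit of the principal maps in \cite{AFGKK24}.

\begin{lemma}\label{lem:extension}
Let $\varphi_n$ be smooth embeddings of a neighborhood of $\overline{B_r}$ with $\det\nabla\varphi_n>0$.
Assume that $\varphi_n\to\Id$ uniformly and that the curves $\varphi_n(\partial B_r)$ have bounded length.
Then, for large $n$, there are radii $r_n<r$ with $r_n\to r$ and smooth maps $\psi_n\colon\R^2\to\R^2$ with $\det\nabla\psi_n>0$ such that
\begin{itemize}
\item[i)] $\psi_n=\varphi_n$ on $B_{r_n}$ and $\psi_n=\Id$ outside $B_{3r}$,
\item[ii)] $\psi_n\to\Id$ uniformly and $\int_{\R^2\setminus B_{r_n}}|\nabla(\psi_n-\Id)|\dx x\to0$.
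\end{itemize}
\end{lemma}

This leads to a local version of \eqref{eq:jensen}.

\begin{lemma}\label{lem:local}
Let $\varphi_n\in\mathcal A(B_1)$ be bounded in $W^{1,1}$ and converge with branches to a marked matrix $F$.
Then, for all $a\in\R$,
\[
 \liminf_{n\to\infty}\int_{B_1}P_a[\varphi_n]\dx x\ge\pi P_a[F].
\]
\end{lemma}

\begin{proof}
First, we reduce the claim to smooth maps.
Let $\varphi\in\mathcal A(B_1)$.
By Hencl and Pratelli \cite[Thm.~1.1]{HP18}, every planar $W^{1,1}$-homeomorphism is the limit of smooth diffeomorphisms, both uniformly and in $W^{1,1}$.
Let $\chi_k$ be such a sequence, converging with branches to $\varphi$.
By the weak type $(1,1)$ inequality on horizontal lines, the functions
\[
 N_k(x)\coloneqq\sup_{r>0}\frac1r\int_0^r\bigl(1_{B_1}|\partial_1(\chi_k-\varphi)|\bigr)(x+t)\dx t
\]
tend to zero in measure.
Along a subsequence, $N_k\to0$ and $\nabla\chi_k\to\nabla\varphi$ a.e.
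Consider such a point $x$ at which $\varphi$ is differentiable with positive determinant and on whose horizontal line $\varphi$ is absolutely continuous.
Fix $r_0>0$ with $x+r_0\in B_1$.
Since $|\varphi(x+r)-\varphi(x)|\ge cr$ for $0<r\le r_0$ and some $c>0$, we have
\[
 \sup_{0<r\le r_0}\Bigl|\frac{\chi_k(x+r)-\chi_k(x)}{\varphi(x+r)-\varphi(x)}-1\Bigr|\le\frac{N_k(x)}c\to0 .
\]
The continuous argument $\Theta_{\chi_k}(x,x+r)-\Theta_\varphi(x,x+r)$ of this quotient tends to zero for $r=r_0$, and hence uniformly in $r$.
Letting $r\searrow0$, we obtain $\theta_{\chi_k}(x)\to\theta_\varphi(x)$.
As $0\le P_a\le\rho$, it follows that $P_a[\chi_k]\to P_a[\varphi]$ in $L^1(B_1)$.
Thus, we may assume that the $\varphi_n$ are smooth with $\det\nabla\varphi_n>0$.

We may also assume $|\theta_F-a|<\frac\pi2$ and that the lower limit is a limit.
By the lemma of Fatou, for a.e.\ $r<1$ the curves $\varphi_n(\partial B_r)$ have bounded length along a subsequence.
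Let $\psi_n$ be the maps given by Lemma~\ref{lem:extension} for $F^{-1}\varphi_n$, and continue $\psi_n-\Id$ periodically from $K\coloneqq(-4,4)^2$.
Up to a dilation, the maps $F\psi_n$ are periodic transformations, and they converge uniformly to $F$.
Hence, their branches \eqref{eq:normal} agree on $B_{r_n}$ with those of $\varphi_n$ for large $n$.
Outside $B_{r_n}$, we use the bound $P_a\le(\rho\cos(\theta-a))^+$, which does not depend on the branch.
Then \eqref{eq:jensen} gives
\[
 |K|\,P_a[F]\le\int_{B_1}P_a[\varphi_n]\dx x+\int_{K\setminus B_{r_n}}\bigl(\Re\bigl(e^{-ia}(F\psi_n)_z\bigr)\bigr)^+\dx x .
\]
The last integral converges to $|K\setminus B_r|\,P_a[F]$, and $r\nearrow1$ yields the claim.
\end{proof}

\subsection{Maximal Misorientation}
For $\varphi\in\BV(\Omega,\overline\Omega_1)$, we consider the data term
\[
 \mathcal D_\infty(\varphi;I_1,I_2)\coloneqq\esssup_{\{\det\nabla\varphi>0\}}M_\varphi .
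\]
Weak* convergence provides neither the uniform convergence nor the injectivity required in Lemma~\ref{lem:local}.
The next lemma recovers the former on a suitable smaller scale, and the latter will follow from it.

\begin{lemma}\label{lem:scale}
Let $Q\coloneqq(0,1)^2$ and let $\chi_n\in C^1(Q,\R^2)$ with $\det\nabla\chi_n>0$ converge weakly* in $\BV$ to a linear map $F$.
Then there are disks $a_n+\overline{B_{2r_n}}\subset Q$ such that the maps
\[
 \psi_n(x)\coloneqq\bigl(\chi_n(a_n+r_nx)-Fa_n\bigr)/r_n
\]
are bounded in $W^{1,1}(B_2,\R^2)$ and converge to $F$ uniformly on $\overline{B_2}$.
\end{lemma}

\begin{proof}
Set $u_n\coloneqq\chi_n-F$.
Let $\|\nabla u_n\|_1<C$ and $\|u_n\|_1<\eps_n\to0$.
By the coarea formula, $\int_0^\infty\mathcal H^1(\{|u_n|=t\})\dx t<C$.
Hence, there is $t_n\in[\eps_n^{1/2},\eps_n^{1/4}]$ such that $\ell_n\coloneqq\mathcal H^1(\{|u_n|=t_n\})$ satisfies $t_n\ell_n\le4C/|\log\eps_n|\to0$.
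Let $1/s_n$ be the least integer above $\sqrt{(1+\ell_n)/t_n}$.
Then
\[
 t_n/s_n\to0\qquad\text{and}\qquad\delta_n\coloneqq s_n\ell_n+\eps_n^{1/2}\to0 .
\]
Divide $Q$ into open squares of side length $s_n$.
Since $|\{|u_n|>t_n\}|\le\eps_n^{1/2}$, each of the inequalities
\[
 \frac{\mathcal H^1(Q'\cap\{|u_n|=t_n\})}{s_n}+\frac{|Q'\cap\{|u_n|>t_n\}|}{s_n^2}\le3\delta_n,
 \qquad\int_{Q'}|\nabla u_n|\dx x\le3Cs_n^2
\]
fails for at most one third of the squares $Q'$.
Fix a square for which both hold, let $a_n$ be its center and set $r_n\coloneqq s_n/8$.
The second inequality bounds $\nabla\psi_n$ in $L^1(B_2)$.

Call a horizontal or vertical section of $Q'$ bad if it contains a point with $|u_n|\ge t_n$.
A bad section meets $\{|u_n|=t_n\}$ or is contained in $\{|u_n|>t_n\}$.
Therefore, in either direction, the positions of the bad sections have measure at most $3\delta_ns_n$.
For large $n$, every $x\in a_n+\overline{B_{2r_n}}$ thus lies in a closed rectangle in $Q'$ with sides of length at most $8\delta_ns_n$ on whose boundary $|u_n|<t_n$.
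For a unit vector $e$, the function $e\cdot\chi_n$ has no critical points and attains its maximum over the rectangle on the boundary.
This gives $e\cdot u_n(x)\le t_n+12|F|\delta_ns_n=o(r_n)$, uniformly in $e$ and $x$.
\end{proof}

Now, we can answer the question from the introduction.

\begin{theorem}\label{thm:sup}
Let $\varphi_n\in C^1(\Omega,\R^2)$ with $\det\nabla\varphi_n>0$ converge weakly* in $\BV(\Omega,\R^2)$ to $\varphi$.
Then, for a.e.\ $x$ with $\det\nabla\varphi(x)>0$, there are points $x_n\in\Omega$ with
\[
 x_n\to x,\qquad\varphi_n(x_n)\to\varphi(x),\qquad R_{\varphi_n}(x_n)\to R_\varphi(x).
\]
If in addition $\varphi_n(\Omega)\subset\overline\Omega_1$, then it holds for all continuous images that
\[
 \mathcal D_\infty(\varphi;I_1,I_2)\le\liminf_{n\to\infty}\mathcal D_\infty(\varphi_n;I_1,I_2).
\]
\end{theorem}

\begin{proof}
Define $\Gamma(x)\coloneqq(x,\varphi(x),R_\varphi(x))$ on $\{\det\nabla\varphi>0\}$, and $\Gamma_n$ on $\Omega$ accordingly.
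For a.e.\ $x$, the point $\Gamma(x)$ belongs to the essential range of $\Gamma$.
Hence, for the first claim it suffices to show that every open set $U\subset\Omega\times\R^2\times\SO(2)$ with $|\Gamma^{-1}(U)|>0$ meets $\Gamma_n(\Omega)$ for all large $n$.

Assume that this fails along a subsequence.
We can suppose that the measures $|\nabla\varphi_n|\dx x$ converge weakly* to some $\nu$ along it.
For a.e.\ $x_0$, we have $\nu(x_0+\overline{B_r})=O(r^2)$, and $\varphi$ is differentiable at $x_0$ in the $L^1$-sense, see \cite[Thm.~3.83]{AFP00}.
Fix such an $x_0\in\Gamma^{-1}(U)$ and mark $F\coloneqq\nabla\varphi(x_0)$ arbitrarily.
By a diagonal argument, there are $h_k\searrow0$ and indices $n_k$ in our subsequence such that
\[
 \chi_k(x)\coloneqq\bigl(\varphi_{n_k}(x_0+h_kx)-\varphi(x_0)\bigr)/h_k
\]
converges weakly* in $\BV(Q,\R^2)$ to $F$.
Let $\psi_k$ be the corresponding maps from Lemma~\ref{lem:scale}.
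For large $k$, we have $\deg(\psi_k,B_2,\psi_k(x))=1$ for all $x\in B_1$.
Since every preimage contributes $+1$ to the degree, $\psi_k$ is an embedding of $B_1$.
We choose the branches such that $\psi_k\to F$ with branches.

Let $0<\delta<\frac\pi2$.
Lemma~\ref{lem:local} with $a=\theta_F\pm(\frac\pi2-\delta)$ shows that for large $k$ the continuous function $\theta_{\psi_k}$ has a value above $\theta_F-\delta$ and a value below $\theta_F+\delta$.
Consequently, $|\theta_{\psi_k}(y_k)-\theta_F|<\delta$ for some $y_k\in B_1$.
The points $x_k\coloneqq x_0+h_k(a_k+r_ky_k)$ satisfy $x_k\to x_0$, $\varphi_{n_k}(x_k)\to\varphi(x_0)$ and $R_{\varphi_{n_k}}(x_k)=R_{\psi_k}(y_k)$.
For small $\delta$ and large $k$, this gives the contradiction $\Gamma_{n_k}(x_k)\in U$.

Finally, $M_{\varphi_n}$ is continuous, so that $M_{\varphi_n}(x_n)\le\mathcal D_\infty(\varphi_n;I_1,I_2)$.
The left-hand side converges to $M_\varphi(x)$, which proves the second claim.
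\end{proof}

As a consequence, the relaxation that \cite{GNHSLB21} applies to the regularizer can be applied to the whole energy $\mathcal E\coloneqq\mathcal D_\infty(\,\cdot\,;I_1,I_2)+\mathcal R$ without losing the data term.
Let $\mathcal C$ be the set of all $\varphi\in C^1(\overline\Omega,\overline\Omega_1)$ with $\det\nabla\varphi>0$, and set
\[
 \mathcal E_{\mathrm{relax}}(\varphi)\coloneqq\inf\Bigl\{\liminf_{n\to\infty}\mathcal E(\varphi_n):\varphi_n\in\mathcal C,\ \varphi_n\to\varphi\text{ in }L^1(\Omega,\R^2)\Bigr\}.
\]

\begin{corollary}
It holds $\mathcal E_{\mathrm{relax}}\ge\mathcal E$ on $\BV(\Omega,\overline\Omega_1)$ with equality on $\mathcal C$.
Further, $\mathcal E_{\mathrm{relax}}$ has a minimizer, and the minimal value is $\inf_{\mathcal C}\mathcal E$.
\end{corollary}

\begin{proof}
We use two facts from \cite[App.~A]{GNHSLB21}.
Sequences in $\mathcal C$ on which $\mathcal R$ is bounded are bounded in $\BV$.
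Moreover, $\mathcal R(\varphi)\le\liminf_n\mathcal R(\varphi_n)$ if $\varphi_n\in W^{1,2}$ converges in $L^1$ to $\varphi\in\BV$.
Together with Theorem~\ref{thm:sup}, this gives $\mathcal E_{\mathrm{relax}}\ge\mathcal E$, and constant sequences give equality on $\mathcal C$.
Every weak* cluster point of a minimizing sequence of $\mathcal E$ in $\mathcal C$ minimizes $\mathcal E_{\mathrm{relax}}$.
\end{proof}

\begin{remark}
Maps as in Theorem~\ref{thm:sup} arise in the smoothed model of \cite[Sec.~3.2]{GNHSLB21}.
If its energy is finite, then away from the boundary the Jacobian determinant of the mollified transformation is smooth, nonnegative, and has an integrable reciprocal.
Near a zero $x_0$, it would be $O(|x-x_0|^2)$, which is incompatible with this integrability in the plane.
Hence, it is strictly positive there.
\end{remark}

\subsection{Stretch Weighted Misorientation}
Next, let $\Omega$ be simply connected and let $I_j=[R(\gamma_j)R_0]$, $j=1,2$.
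Here $R_0\in\SO(3)$ is fixed, $R(\gamma)$ is the rotation by $\gamma$ about the normal of the image plane, and $\gamma_1\in C(\overline\Omega)$, $\gamma_2\in C(\overline\Omega_1)$.
For $\varphi\in\mathcal A(\Omega)$ with values in $\overline\Omega_1$, the unwrapped misorientation is $u_\varphi\coloneqq\theta_\varphi+\gamma_1-\gamma_2\circ\varphi$.
Wherever it is small, $M_\varphi=\sqrt2\,|u_\varphi|$ in the normalization of \cite{GNHSLB21}.
For a continuous $h\colon\R\to[0,\infty)$, we define
\[
 \mathcal D_h(\varphi)\coloneqq\int_\Omega\rho_\varphi\,h(u_\varphi)\dx x .
\]

\begin{theorem}\label{thm:weighted}
Let $h''+h\ge0$, which holds in particular for convex $h$.
If $\varphi_n\in\mathcal A(\Omega)$ have values in $\overline\Omega_1$, are bounded in $W^{1,1}$ and converge with branches to $\varphi\in\mathcal A(\Omega)$, then
$\mathcal D_h(\varphi)\le\liminf_{n\to\infty}\mathcal D_h(\varphi_n)$.
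\end{theorem}

\begin{proof}
We use the blow-up method of Fonseca and M\"uller \cite{FM92}.
We may assume that the lower limit is a finite limit and that $\rho_{\varphi_n}h(u_{\varphi_n})\dx x$ and $|\nabla\varphi_n|\dx x$ converge weakly* to measures $\mu$ and $\nu$.
At a.e.\ $x_0$, both have finite Lebesgue densities and $\varphi$ is differentiable with a marked gradient $F$.
With $s(\theta)\coloneqq h(\theta+\gamma_1(x_0)-\gamma_2(\varphi(x_0)))$, it suffices to show $\frac{\mathrm d\mu}{\mathrm dx}(x_0)\ge\rho_Fs(\theta_F)$ at such a point.

We can suppose $s(\theta_F)>0$.
By homogeneity, $\rho s(\theta)$ has a local supporting function $c\rho\cos(\theta-a)$ at $(\rho_F,\theta_F)$, where $c>0$ and $|a-\theta_F|<\frac\pi2$.
Convexity on $H_a$ and $s\ge0$ imply $\rho s(\theta)\ge cP_a(\rho,\theta)$ on $\LL$.
Let $\eps>0$.
Since $h\ge0$ is uniformly continuous on bounded intervals, we obtain
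\begin{equation}\label{eq:below}
 \rho\,h\bigl(\theta+\gamma_1(x)-\gamma_2(y)\bigr)\ge cP_a(\rho,\theta)-\eps\rho,\qquad(\rho,\theta)\in\LL,
\end{equation}
for all $(x,y)$ near $(x_0,\varphi(x_0))$.
Choose $r_k\searrow0$ such that the circles $x_0+\partial B_{r_k}$ are null sets for $\mu+\nu$.
If $n_k$ grows fast enough, then the maps $\psi_k(x)\coloneqq(\varphi_{n_k}(x_0+r_kx)-\varphi(x_0))/r_k$ are bounded in $W^{1,1}(B_1,\R^2)$ and converge with branches to $F$.
Moreover, the mean values of $\rho_{\varphi_{n_k}}h(u_{\varphi_{n_k}})$ over $x_0+B_{r_k}$ then converge to $\frac{\mathrm d\mu}{\mathrm dx}(x_0)$.
Now, \eqref{eq:below} and Lemma~\ref{lem:local} give
\[
 \frac{\mathrm d\mu}{\mathrm dx}(x_0)\ge cP_a[F]-C\eps=\rho_Fs(\theta_F)-C\eps
\]
with $C$ independent of $\eps$, and the claim follows.
\end{proof}

Choosing $h(u)=u^+$, we see that one-sided bounds on the unwrapped angle pass to the limit.
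Further, we get an existence result that does not rely on strong convergence of the gradients.
Let $\mathcal A_L$ consist of the $L$-bi-Lipschitz maps in $\mathcal A(\Omega)$ with values in $\overline\Omega_1$.

\begin{corollary}
If $\mathcal A_L\neq\emptyset$ and $h(u)=|u|$, then $\mathcal D_h+\mathcal R$ has a minimizer in $\mathcal A_L$.
\end{corollary}

\begin{proof}
We may assume that the infimum is finite.
By the Arzel\`a--Ascoli theorem, there are a minimizing sequence $\varphi_n$ and $\varphi\in\mathcal A_L$ such that $\varphi_n\to\varphi$ uniformly and $\Theta_{\varphi_n}-2\pi k_n\to\Theta_\varphi$ for certain $k_n\in\Z$.
Suppose $k_n\to\infty$ along a subsequence.
For every fixed $k$, Theorem~\ref{thm:weighted} applied to the shifted branches and to $u\mapsto(u+2\pi k)^+$ yields
\[
 \sup_n\mathcal D_h(\varphi_n)\ge\int_\Omega\rho_\varphi(u_\varphi+2\pi k)^+\dx x,
\]
which is impossible for large $k$.
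The case $k_n\to-\infty$ is excluded in the same way.
Thus, we can assume that $k_n$ is constant and, after changing the branch of $\varphi$, that it is zero.
Then Theorem~\ref{thm:weighted} applies to $\mathcal D_h$, and $\mathcal R$ is lower semi-continuous as before.
\end{proof}

\section{Examples}\label{sec:examples}
In the first two examples, $\Omega=(0,1)^2$, $\Omega_1=(-1,2)^2$, the group $\mathcal S$ is trivial, and the images are constant with $I_1=R(0)$ and $I_2=R(\gamma)$.

\subsection{Shear Bands}
Let $0<\gamma<\frac\pi2$ and $\varphi_n(x)\coloneqq x+ig_n(nx_1)/n$.
Here $g_n$ is smooth and $1$-periodic with $g_n(0)=0$ and $g_n'\le2\tan\gamma$, where equality holds outside a part of the period of length $1/n$.
Then $\int_0^1|g_n'|\dx t\le4\tan\gamma$, so that the area-preserving diffeomorphisms $\varphi_n$ converge to $\Id$ uniformly and weakly* in $\BV$.
Since $(\varphi_n)_z=1+\frac i2g_n'(nx_1)$, the misorientation vanishes outside a set of measure $1/n$.
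Hence, $\|M_{\varphi_n}\|_p\to0<\|M_\Id\|_p$ for all $p<\infty$.
Thus, Theorem~\ref{thm:sup} fails for every finite exponent, and the weight $\rho_\varphi$ cannot be omitted in Theorem~\ref{thm:weighted}.

\subsection{Kinks and Folds}
Let $\gamma=\pi$ and replace $g_n$ by a sawtooth function with slopes $\pm2$.
This gives the bi-Lipschitz maps from the introduction, for which $\mathcal D_\infty(\varphi_n;I_1,I_2)=\frac34\mathcal D_\infty(\Id;I_1,I_2)$.
Therefore, the continuity of $\nabla\varphi_n$ is needed in Theorem~\ref{thm:sup}.

The sign of the determinant is needed as well, even if the rotation $\varphi_z/|\varphi_z|$ stays well-defined and smooth.
Let $w_n$ be smooth and $1$-periodic with values in $\{\sqrt2e^{it}:\frac\pi4\le t\le\frac{7\pi}4\}$, and let it take each of the values $1\pm i$ on a part of the period whose length tends to $\frac12$.
The maps $\varphi_n(x)\coloneqq x+2\int_0^{x_1}(w_n(nt)-1)\dx t$ converge weakly* in $W^{1,\infty}$ to $\Id$.
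As $(\varphi_n)_z=w_n(nx_1)$, their rotations avoid the arc $(-\frac\pi4,\frac\pi4)$.

\subsection{Twists}
The area-preserving map $\varphi(z)=ze^{i\omega(r)}$, $r=|z|$, has the angle $\theta_\varphi=\omega+\arctan(r\omega'/2)$.
Let $a<0<b$.
Since $1/r$ is not integrable at zero, $\omega$ can increase from $a$ near the center of a small disk to $0$ near its boundary with $r\omega'\le2b$.
Then $\theta_\varphi$ has values in $[a,b]$ and attains $a$.
Placing an opposite twist in a second disk of the period cell, we obtain a periodic transformation with $F=\Id$ whose angle has exactly the range $[a,b]$.
Hence, Corollary~\ref{cor:mean} is optimal.

In three dimensions, the mean value property fails.
The volume-preserving diffeomorphism $x\mapsto x+\eps(\cos x_3,\sin x_3,0)$, $\eps>0$, has mean gradient $\Id$, but its gradient is nowhere symmetric.

\section{Conclusions}\label{sec:conclusions}
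Although the rotation part of a planar transformation is not weakly continuous, a positive Jacobian determinant ties it to the rotation part of the weak limit.
We described this relation completely for functions of the mean stretch and the unwrapped angle.
For EBSD registration, it leads to two data terms that are lower semi-continuous without smoothing of the gradient and without bounds on second order derivatives.

Several questions remain open.
Theorem~\ref{thm:sup} concerns only the absolutely continuous part of $D\varphi$.
For injective approximations, one may ask whether it extends to the polar decomposition of the whole measure from \cite[Thm.~2.1]{GNHSLB21}, which would assign a misorientation to cracks.
Further, we do not know the envelope \eqref{eq:envelope} under the constraint $\det\nabla\varphi=1$, where fewer laminates are available.

\appendix
\section{Proof of Theorem \ref{thm:flow}}\label{app:A}
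As in \cite{AC16}, we first bound the singular values by a maximum principle.
Regularity and convergence are then obtained by rescaling.
For the linear parabolic estimates, we refer to \cite[Chs.~IV, VII]{Li96}.

The system \eqref{eq:flow} for the periodic displacement is quasilinear and strictly parabolic with scalar principal part.
Hence, it has a smooth solution with $\det\nabla\varphi>0$ on a maximal interval $[0,T)$, see \cite[Ch.~15]{Ta11}.
Set $w\coloneqq\log\rho+i\theta$.
Then $\varphi_z=e^w$ and $\partial_t\varphi=e^{-\bar w}w_{\bar z}$, and differentiation gives
\begin{equation}\label{eq:w}
 \rho^2\partial_tw=w_{z\bar z}-|w_{\bar z}|^2,\qquad\rho=e^{\Re w}.
\end{equation}

\begin{lemma}\label{lem:bounds}
On $\T\times[0,T)$, the function $w$ is bounded and $\nabla\varphi$ stays in a compact set of matrices with positive determinant.
\end{lemma}

\begin{proof}
By \eqref{eq:w} and the maximum principle, $|\theta|$ and $\rho$ are bounded from above.
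It remains to show that the spatial minimum of the smaller singular value $\rho-m$, where $m\coloneqq|\varphi_{\bar z}|$, is nondecreasing.
This is the minimum of the smooth function $g(x,\psi,t)\coloneqq\rho-\Re(e^{-i\psi}\varphi_{\bar z})$ over $x$ and $\psi$.
Hence, it suffices to prove $\partial_tg\ge0$ at every minimum point.
With $p\coloneqq\rho_z$ and $q\coloneqq\varphi_{z\bar z}$, equations \eqref{eq:w} and \eqref{eq:flow} imply
\begin{equation}\label{eq:rho}
 \rho^2\partial_t\rho=\rho_{z\bar z}-\frac{|p|^2+|q|^2}\rho,\qquad
 \rho^2\partial_t\varphi_{\bar z}=(\varphi_{\bar z})_{z\bar z}-\frac{2\bar pq}\rho .
\end{equation}
If $m=0$ at the minimum point, then every $\psi$ is minimizing.
This forces $\nabla\rho=0$ and $\nabla\varphi_{\bar z}=0$, so that $p=q=0$ and $\rho^2\partial_tg=g_{z\bar z}\ge0$.

If $m>0$, then $\partial_tg=\partial_t(\rho-m)$ and $m_z=p$ at this point.
After a rotation of the target, we can assume that $\varphi_{\bar z}$ is positive there.
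Writing locally $\varphi_{\bar z}=me^{i\eta}$, we have $q=p+im\eta_z$ at the point.
Using $m<\rho$, we conclude from \eqref{eq:rho} that
\[
 \rho^2\partial_tm=m_{z\bar z}-\frac{|q-p|^2}m-\frac{2\Re(\bar pq)}\rho\le m_{z\bar z}-\frac{|p|^2+|q|^2}\rho .
\]
Thus, $\rho^2\partial_t(\rho-m)\ge(\rho-m)_{z\bar z}\ge0$.
\end{proof}

\begin{lemma}\label{lem:liouville}
Every bounded smooth solution of \eqref{eq:w} on $\R^2\times(-\infty,0]$ is constant.
\end{lemma}

\begin{proof}
The equation $\rho^2\partial_tv=v_{z\bar z}$ is uniformly parabolic.
By the Krylov--Safonov H\"older estimate on large cylinders, its bounded solutions on $\R^2\times(-\infty,0]$ are constant.
The function $\theta=\Im w$ is such a solution.
Once $\theta$ is constant, \eqref{eq:w} shows that $1/\rho$ is one as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
For solutions of \eqref{eq:w}, bounds on $w$ and $\nabla w$ imply interior bounds on all derivatives.
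Indeed, the Krylov--Safonov estimate makes $w$ and thus the coefficient $\rho^2$ H\"older continuous.
Then the $L^p$-estimates give H\"older continuity of $\nabla w$, and the Schauder estimates can be iterated.

Assume that $\nabla w$ is unbounded on $\T\times[0,T)$.
Choose $(x_n,t_n)$ with $\Lambda_n\coloneqq|\nabla w(x_n,t_n)|=\max_{\T\times[0,t_n]}|\nabla w|\to\infty$.
The functions $w(x_n+x/\Lambda_n,t_n+t/\Lambda_n^2)$ solve \eqref{eq:w} for $-\Lambda_n^2t_n\le t\le0$.
They are bounded by Lemma~\ref{lem:bounds}, and their gradients are bounded by $1$.
A subsequence converges locally with all derivatives to a bounded solution on $\R^2\times(-\infty,0]$ whose gradient at $(0,0)$ has norm $1$.
This contradicts Lemma~\ref{lem:liouville}.

Hence, all derivatives of $\varphi_z=e^w$ are bounded on $\T\times[0,T)$.
Since $\partial_z$ is elliptic on $\T$, the same holds for $\nabla\varphi$.
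Together with Lemma~\ref{lem:bounds}, this gives $T=\infty$.
Finally, for any $t_n\to\infty$, a subsequence of $w(\cdot,t_n+\cdot)$ converges locally with all derivatives, and the limit is constant by Lemma~\ref{lem:liouville}.
As $\varphi_z$ has mean $F_+$, we get $\varphi^t_z\to F_+$ in $C^\infty(\T)$, and ellipticity yields $\nabla\varphi^t\to F$.
\end{proof}

\section{Proof of Lemma \ref{lem:extension}}\label{app:B}
By scaling, let $r=1$, and let $L$ bound the lengths of the curves $\varphi_n(\partial B_1)$.
Denote by $G_n$ the conformal map from the exterior of $\partial B_1$ onto the exterior of $\varphi_n(\partial B_1)$ with $G_n(\infty)=\infty$ and $G_n'(\infty)>0$.
By the Kellogg--Warschawski theorem \cite[Thms.~3.5, 3.6]{Po92}, it is a smooth diffeomorphism up to the boundary.
Rad\'o's theorem \cite[Thm.~2.11]{Po92} states that normalized Riemann maps converge uniformly on the closed disk if parametrizations of the bounding Jordan curves converge uniformly to a parametrization of a Jordan curve.
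After an inversion, it shows that $G_n\to\Id$ uniformly on bounded sets.
On compact subsets of $\{|z|>1\}$, all derivatives converge as well.
Since $|G_n'|$ is subharmonic, also at $\infty$, we have $\int_0^{2\pi}|G_n'(se^{it})|\dx t\le L$ for all $s\ge1$.
Consequently,
\begin{equation}\label{eq:G}
 \int_{B_3\setminus B_1}|G_n'-1|\dx x\to0 .
\end{equation}

Both $\varphi_n$ and $G_n$ parametrize the boundary curve counterclockwise.
Hence, $\varphi_n(e^{it})=G_n(e^{i(t+\sigma_n(t))})$ with smooth periodic functions $\sigma_n$ that satisfy $1+\sigma_n'>0$ and $\|\sigma_n\|_\infty\to0$.
Fix $\chi\in C_c^\infty(B_3)$ with $\chi=1$ near $\overline{B_2}$.
For $0<\eps<1$, set $\lambda(s)\coloneqq(1-(s-1)/\eps)^+$ and define, for $z=se^{it}$,
\[
 \Phi_n(z)\coloneqq
 \begin{cases}
  \varphi_n(z),&s\le1,\\
  G_n\bigl(se^{i(t+\lambda(s)\sigma_n(t))}\bigr),&1\le s\le2,\\
  z+\chi(z)(G_n(z)-z),&s\ge2.
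 \end{cases}
\]
This map is continuous, and it is smooth on either side of the circles $s=1$ and $s=1+\eps$.
For large $n$, its Jacobian determinant is positive, including the one-sided limits on these circles.
Moreover, $\Phi_n\to\Id$ uniformly, independently of $\eps$.
For fixed $n$, only the term containing $\lambda'$ is unbounded as $\eps\to0$, so that
\[
 \lim_{\eps\to0}\int_{B_{1+\eps}\setminus B_1}|\nabla\Phi_n|\dx x
 =\int_0^{2\pi}\!\!\int_0^1|\sigma_n(t)|\,\bigl|G_n'\bigl(e^{i(t+\lambda\sigma_n(t))}\bigr)\bigr|\dx\lambda\dx t\le2L\|\sigma_n\|_\infty .
\]
Together with \eqref{eq:G}, this allows us to choose $\eps=\eps_n\to0$ and $r_n\nearrow1$ such that $\Phi_n$ satisfies i) and ii).

It remains to smooth $\Phi_n$ along the two circles.
At each of their points, the one-sided gradients agree on the tangent.
Thus, the determinant is affine, and hence positive, on the segment between them.
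Let $\tilde\chi\in C_c^\infty(B_2\setminus\overline{B_{r_n}})$ equal $1$ near both circles, and let $\eta_\kappa$ be a standard mollifier.
By the preceding observation,
\[
 \psi_n\coloneqq\Phi_n+\tilde\chi\,(\eta_\kappa*\Phi_n-\Phi_n)
\]
is smooth with positive Jacobian determinant for small $\kappa$.
It converges to $\Phi_n$ uniformly and in $W^{1,1}(B_3,\R^2)$ as $\kappa\to0$.
Choosing $\kappa=\kappa_n$ small enough completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{APBG01}
D.~C. Alexander, C.~Pierpaoli, P.~J. Basser, and J.~C. Gee.
Spatial transformations of diffusion tensor magnetic resonance images.
\emph{IEEE Trans. Med. Imaging}, 20:1131--1139, 2001.

\bibitem{AFP00}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem{AC16}
B.~Andrews and A.~Carapetis.
A heat flow for diffeomorphisms of flat tori.
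arXiv:1609.08317, 2016.

\bibitem{AFGKK23}
K.~Astala, D.~Faraco, A.~Guerra, A.~Koski, and J.~Kristensen.
The local Burkholder functional, quasiconvexity and geometric function theory.
arXiv:2309.03495, 2023.

\bibitem{AFGKK24}
K.~Astala, D.~Faraco, A.~Guerra, A.~Koski, and J.~Kristensen.
Lower semicontinuity, Stoilow factorization and principal maps.
arXiv:2401.16138, 2024.

\bibitem{AIPS15}
K.~Astala, T.~Iwaniec, I.~Prause, and E.~Saksman.
Bilipschitz and quasiconformal rotation, stretching and multifractal spectra.
\emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 121:113--154, 2015.

\bibitem{BJW01}
E.~N. Barron, R.~R. Jensen, and C.~Y. Wang.
Lower semicontinuity of $L^\infty$ functionals.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 18:495--517, 2001.

\bibitem{BKP10}
K.~Bredies, K.~Kunisch, and T.~Pock.
Total generalized variation.
\emph{SIAM J. Imaging Sci.}, 3:492--526, 2010.

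\bibitem{BP26}
G.~Bruno and F.~Pasqualotto.
Quasiconvexity for the Dacorogna--Marcellini energy.
arXiv:2608.06367, 2026.

\bibitem{FM92}
I.~Fonseca and S.~M\"uller.
Quasi-convex integrands and lower semicontinuity in $L^1$.
\emph{SIAM J. Math. Anal.}, 23:1081--1098, 1992.

\bibitem{GL59}
F.~W. Gehring and O.~Lehto.
On the total differentiability of functions of a complex variable.
\emph{Ann. Acad. Sci. Fenn. Ser. A I}, 272, 1959.

\bibitem{GNHSLB21}
M.~Gr\"af, S.~Neumayer, R.~Hielscher, G.~Steidl, M.~Liesegang, and T.~Beck.
An image registration model in electron backscatter diffraction.
arXiv:2106.05645, 2021.

\bibitem{Gu26}
A.~Guerra.
Quasiconvexity of the Burkholder function on symmetric matrices.
arXiv:2608.23388, 2026.

\bibitem{HP18}
S.~Hencl and A.~Pratelli.
Diffeomorphic approximation of $W^{1,1}$ planar Sobolev homeomorphisms.
\emph{J. Eur. Math. Soc.}, 20:597--656, 2018.

\bibitem{KS86}
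R.~V. Kohn and G.~Strang.
Optimal design and relaxation of variational problems, II.
\emph{Comm. Pure Appl. Math.}, 39:139--182, 1986.

\bibitem{Li96}
G.~M. Lieberman.
\emph{Second Order Parabolic Differential Equations}.
World Scientific, 1996.

\bibitem{Mo52}
C.~B. Morrey.
Quasi-convexity and the lower semicontinuity of multiple integrals.
\emph{Pacific J. Math.}, 2:25--53, 1952.

\bibitem{Po92}
C.~Pommerenke.
\emph{Boundary Behaviour of Conformal Maps}.
Springer, 1992.

\bibitem{Ta11}
M.~E. Taylor.
\emph{Partial Differential Equations III: Nonlinear Equations}.
Springer, second edition, 2011.

\bibitem{Wa01}
M.-T. Wang.
Deforming area preserving diffeomorphism of surfaces by mean curvature flow.
\emph{Math. Res. Lett.}, 8:651--661, 2001.
\end{thebibliography}

\end{document}
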